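# Short proofs for inference and estimation of the Wasserstein distance between mixing measures in topic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bing, Bunea and Niles-Weed derived the limiting distribution of an estimator of the Wasserstein distance between sparse mixing measures in topic models with a growing dictionary. We give a short, self-contained proof under weaker rate conditions. One pointwise expansion of the score yields both the rate of the maximum likelihood estimator and the normality of its one-step correction. The original statement omits a support condition, without which it is false. We prove it under that condition, and show that summing only over observed words makes the condition automatic. We also give a short proof of their minimax lower bound.

## 1 Introduction

This paper concerns the comparison of two documents in a topic model through the Wasserstein distance $W$ between their mixing measures. Bing, Bunea and Niles-Weed [1] characterize $W$ as the largest convex extension of a metric on topics. That result follows quickly from Jensen's inequality, and we do not revisit it. They then address two statistical problems:

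(i) a $\sqrt N$ limit theorem for an estimator of $W$, based on asymptotically normal estimators of sparse mixture weights [1, Theorems 4 and 5];

(ii) a minimax lower bound for estimating $W$ [1, Theorem 3].

They identify (i) as their main statistical contribution, and our principal aim is to simplify its proof. We treat (ii) by a separate argument.

Result (i) cannot be proved exactly as printed. Its proof in [1] uses the claim that the fitted and true word distributions have the same support with high probability. Lemma 3 there establishes only one inclusion. Proposition 1 below shows that the other inclusion can fail, and the theorem with it. We prove (i) for the original estimator whenever the missing inclusion holds, and for a slightly modified estimator with no such assumption.

## 2 Our contributions

### 2.1 Background on topic models

Let $\Delta_p$ be the probability simplex in $\mathbb R^p$. The topics $A_1,\dots,A_K\in\Delta_p$ are the columns of a matrix $A$, whose rows we write as column vectors $A_{j\cdot}$. Each of $n$ independent documents consists of $N$ independent words drawn from $r^{(i)}=A\alpha^{(i)}$, where $\alpha^{(i)}\in\Delta_K$. Its vector of word frequencies is $X^{(i)}$.

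Given a metric $d$ on $\Delta_p$, the target $W$ is the Wasserstein distance between $\sum_k\alpha^{(1)}_k\delta_{A_k}$ and $\sum_k\alpha^{(2)}_k\delta_{A_k}$. With $u=\alpha^{(1)}-\alpha^{(2)}$, Kantorovich–Rubinstein duality reads
$$
W=\max_{f\in\mathcal F}f^\top u,\qquad \mathcal F=\{f\in\mathbb R^K: f_1=0,\ f_k-f_l\le d(A_k,A_l)\text{ for all }k,l\}.
$$

We drop the superscript when discussing one document. Let $\hat A$ be an estimator of $A$ with columns in $\Delta_p$. It may depend on $X$ in any way. Put
$$
\hat\alpha\in\operatorname*{argmax}_{\beta\in\Delta_K}\ \ell(\beta),\qquad \ell(\beta)=\sum_{j:X_j>0}X_j\log(\hat A_{j\cdot}^\top\beta),\qquad \hat r=\hat A\hat\alpha .
$$
Denote the supports of $X$, $r$ and $\hat r$ by $J$, $\bar J$ and $\hat J$. For a set of words $I$, define
$$
\hat V_I=\sum_{j\in I}\frac{\hat A_{j\cdot}\hat A_{j\cdot}^\top}{\hat r_j},\qquad
\tilde\alpha_I=\hat\alpha+\hat V_I^{+}\sum_{j\in I}\frac{X_j-\hat r_j}{\hat r_j}\hat A_{j\cdot},
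$$
omitting terms with $\hat r_j=0$. The estimator of [1] is $\tilde\alpha_{\hat J}$.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_{1,\infty}$ is the largest $\ell_1$ norm of a column, and $^+$ is the Moore–Penrose inverse.

### 2.2 Inference for the Wasserstein distance

The normality proof in [1] splits $\tilde\alpha-\alpha$ into four terms and compares five versions of the information matrix. It uses nine lemmas, including a matrix concentration inequality. It also imports the finite-sample analysis of $\hat\alpha$ from [2]. We know of no other proof under these general conditions.

We start from the identity $\hat V_I\hat\alpha=\sum_{j\in I}\hat A_{j\cdot}$. If $J\subseteq I\subseteq\hat J$ and $\hat V_I$ is invertible, it gives
$$
\hat V_I\tilde\alpha_I=\sum_{j\in I}\frac{X_j}{\hat r_j}\hat A_{j\cdot},\qquad \sum_{j\in I}\hat A_{j\cdot}^\top\tilde\alpha_I=1. \tag{1}
$$
The second equation is the first multiplied by $\hat\alpha^\top$. Thus $\tilde\alpha_I$ is a weighted least squares estimator, and $\hat\alpha$ only supplies the weights.

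We then expand the score $\hat A_{j\cdot}/\hat A_{j\cdot}^\top\beta$ once, word by word. Averaged against $X$, the expansion gives the rate of $\hat\alpha$. Averaged against $X-r$, its linear term cancels and it gives the normality of $\tilde\alpha_I$. The expansion is deterministic, so the dependence among $\hat A$, $\hat\alpha$ and $X$ needs no attention. The probabilistic tools are Markov's inequality and Lindeberg's theorem.

Several ingredients are classical: one-step estimation [13, Section 5.7], Fisher scoring as weighted least squares [10], and localization by concavity [6]. Normalizing by the information matrix, and the bound (6) below, come from [2]. The form of the limit for $W$ goes back to [12]. We compare dual polytopes by McShane's extension [9], as [1] does. All facts needed from these sources are proved below.

### 2.3 Lower bounds for estimating the distance

The proof of (ii) in [1] uses Poissonization, renormalization, concentration of the priors, and a theorem on best polynomial approximation. Ours uses none of these, but here the main devices are known.

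Paired perturbations go back to Paninski [11]. Leung, Okada and Wong [8, Proposition 2.1] compare prior expectations for functionals lying between two multiples of an $\ell_1$ norm, and our Proposition 2 is a variant of their result. Moment-matching measures on the roots of a Chebyshev polynomial times a cubic appear in [4]; see [3] for an introduction to polynomial methods of this kind. Multiplicative separation with the logarithmic factor of [7] was obtained in [5].

We add two things. Bounding total variation by the first absolute moment of a prior removes the additive total variation remainder in [8]. We also embed the problem in the topic model in a way that accounts for the anchor words.

## 3 Inference for the Wasserstein distance between mixing measures

In this section $K$ is fixed and $n,N\to\infty$. The dictionary size, topics and weights may vary with $n$ and $N$. Both $\alpha$ and $r$ may have zero entries.

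### 3.1 Asymptotic normality of the estimated weights

Define
$$
\rho=\max_{j\in\bar J}\frac{\|A_{j\cdot}\|_\infty}{r_j}\ge1,\qquad
\kappa=\min_{\|v\|_1=1}\sum_{j\in\bar J}|A_{j\cdot}^\top v|\le1,\qquad M=\frac\rho\kappa,
$$
and
$$
H=\sum_{j\in\bar J}\frac{A_{j\cdot}A_{j\cdot}^\top}{r_j},\qquad \Sigma=H^{-1}-\alpha\alpha^\top .
$$

**Assumption 1.**

(a) $\kappa>0$ and $M=o(\sqrt N)$.

(b) The number of words with $0<r_j\le5\log(p)/N$ is bounded.

(c) $M\sqrt N\|\hat A-A\|_{1,\infty}=o_{\mathbb P}(1)$. Also, with probability tending to one, $\|\hat A_{j\cdot}-A_{j\cdot}\|_\infty\le r_j/2$ for all $j\in\bar J$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $I$ be a random set with*
$$
\mathbb P(J\subseteq I\subseteq\bar J)\to1. \tag{2}
$$
*Then*
$$
H^{1/2}(\tilde\alpha_I-\alpha)=G+o_{\mathbb P}(N^{-1/2}),\qquad G=H^{-1/2}\sum_{j\in\bar J}\frac{X_j-r_j}{r_j}A_{j\cdot}. \tag{3}
$$
*Moreover, $\Sigma$ has rank $K-1$. If $U$ is an orthogonal matrix whose last column spans its kernel, then*
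$$
\sqrt N\,U^\top(\Sigma^+)^{1/2}(\tilde\alpha_I-\alpha)\xrightarrow{d}\mathcal N_K\big(0,\operatorname{diag}(\mathbf I_{K-1},0)\big). \tag{4}
$$

The proof is in Appendix A.1. The matrix $U$ specifies the choice of square root, which is left implicit in [1].

**Remark 1 (Comparison of conditions).** Let $S=\operatorname{supp}(\alpha)$ and put
$$
\xi=\max_{j\in\bar J}\frac{\max_{k\notin S}A_{jk}}{\sum_{k\in S}A_{jk}},\qquad \bar\rho=\frac{1\vee\xi}{\min_{k\in S}\alpha_k}\ge\rho .
$$
The most general normality theorem of [1], stated in its supplement, assumes (b) together with
$$
\frac{\bar\rho^{\,3}\log^2(n\vee p\vee N)}{(\underline\kappa_\tau^4\wedge\bar\kappa_K^2)N}\to0,\qquad
\frac{\bar\rho\sqrt N}{\bar\kappa_K}\|\hat A-A\|_{1,\infty}\to0,\qquad
2\bar\rho\max_j\frac{\|\hat A_{j\cdot}-A_{j\cdot}\|_\infty}{\|A_{j\cdot}\|_\infty}\le1 .
$$
Here $\bar\kappa_K$ is the lower bound used there for $\kappa$, and $\underline\kappa_\tau$ is a second condition number. These conditions imply Assumption 1. We dispense with $\underline\kappa_\tau$, the logarithm and one power of $\bar\rho$.

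**Remark 2 (The support condition).** For $I=J$, condition (2) always holds. For $I=\hat J$, it reduces to $\mathbb P(\hat J\subseteq\bar J)\to1$, because $\ell(\hat\alpha)\ge\ell(\alpha)>-\infty$ on the event in (c). This inclusion holds if $r$ has full support, or if $\hat A$ and $\hat\alpha$ vanish wherever $A$ and $\alpha$ do. It cannot simply be omitted.

**Proposition 1.** *Let $A_1=(\frac12,\frac12,0)$, $A_2=(0,\frac12,\frac12)$ and $\alpha=(1,0)$, so that $\Sigma_{22}=4$. If $\hat A$ has positive entries and $\sqrt N\|\hat A-A\|_{1,\infty}=o_{\mathbb P}(1)$, then $\sqrt N(\tilde\alpha_{\hat J}-\alpha)=o_{\mathbb P}(1)$.*

The proof is in Appendix A.4. Any estimator with the rates required in [1] keeps those rates if its columns are mixed with the uniform distribution with weight $1/(nN)$. Its entries are then positive, so Proposition 1 contradicts [1, Theorem 4] as printed. Taking $\alpha^{(1)}=\alpha^{(2)}=\alpha$ also contradicts [1, Theorem 5].

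### 3.2 The limiting distribution of the distance estimator

Define $\hat{\mathcal F}$ as $\mathcal F$ with $\hat A$ in place of $A$. Let
$$
\tilde W=\max_{f\in\hat{\mathcal F}}f^\top(\tilde\alpha^{(1)}-\tilde\alpha^{(2)}),\qquad \mathcal F'=\{f\in\mathcal F:f^\top u=W\}.
$$
Let $\gamma$ be the minimum of $W-f^\top u$ over the vertices of $\mathcal F$ outside $\mathcal F'$, with $\gamma=\infty$ if there are none.

**Theorem 2.** *Suppose both documents satisfy the conditions of Theorem 1, that $\Sigma^{(1)}+\Sigma^{(2)}\to Q$, and that $2d(v,v')\le C_d\|v-v'\|_1$ for a constant $C_d$. Let $Z\sim\mathcal N_K(0,Q)$. If $u$ and $\mathcal F$ are fixed, then*
$$
\sqrt N(\tilde W-W)\xrightarrow{d}\max_{f\in\mathcal F'}f^\top Z .
$$
*More generally, if they vary and $\sqrt N\gamma\to\infty$, the bounded Lipschitz distance between the laws of the two sides tends to zero.*

The proof is in Appendix A.2. The delta-method argument in [1] treats $u$ and $\mathcal F$ as fixed. When they vary, some restriction is needed. For example, with $K=2$, $d(A_1,A_2)=1$ and $u_2=N^{-1/2}$, the limit is $|1+Z_2|-1$ rather than $Z_2$.

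### 3.3 Data-driven inference

The same estimates justify the plug-in procedure of [1]. Put $\hat u=\hat\alpha^{(1)}-\hat\alpha^{(2)}$ and
$$
\hat{\mathcal F}'_\delta=\Big\{f\in\hat{\mathcal F}:f^\top\hat u\ge\max_{g\in\hat{\mathcal F}}g^\top\hat u-\delta\Big\}.
$$
Let $\hat Q$ be the sum of $\hat V_I^{-1}-\hat\alpha\hat\alpha^\top$ over the two documents. Given the data, draw $\hat Z\sim\mathcal N_K(0,\hat Q)$.

**Corollary 1.** *In the setting of Theorem 2, let $\sqrt N\delta\to\infty$ and $\delta/\gamma\to0$. Then the bounded Lipschitz distance between the conditional law of $\max_{f\in\hat{\mathcal F}'_\delta}f^\top\hat Z$ and the law of $\max_{f\in\mathcal F'}f^\top Z$ tends to zero in probability.*

The proof is in Appendix A.3.

## 4 Minimax lower bounds for the Wasserstein distance

A word is an *anchor* if it has positive probability under exactly one topic. Fix $c\in(0,1)$ and $c'\in(0,1]$. Let $\Theta_A$ consist of the matrices in which every topic has an anchor, there are at most $cp$ anchors, and every row has an entry of size at least $c'/p$. For $2\le\tau\le K\le n\wedge cp$, put
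$$
\mathcal R=\inf_{\hat W}\ \sup_{A\in\Theta_A,\,T}\ \mathbb E|\hat W-W| .
$$
Here $T=[\alpha^{(1)},\dots,\alpha^{(n)}]$ ranges over weight matrices of rank $K$ with at most $\tau$ nonzero entries per column. As in the proof in [1], the worst case includes the weights of the other documents. Write
$$
\sigma(A)=\min_{k\ne l}\tfrac12\|A_k-A_l\|_1,\qquad \psi(s,m)=\frac1{\log s}\wedge\sqrt{\frac{s}{m\log s}} .
$$

**Theorem 3.** *Suppose $c_d\|v-v'\|_1\le2d(v,v')\le C_d\|v-v'\|_1$ on $\Delta_p$, with $c_d>0$. For every $A\in\Theta_A$,*
$$
\mathcal R\gtrsim\frac{c_d^2}{C_d}\Big\{\sigma(A)^2\,\psi(\tau,N)+\psi(p,nN/K)\Big\}, \tag{5}
$$
*with a constant depending only on $c$.*

The proof is in Appendix B. The restricted condition number $\bar\kappa_\tau$ of [1] is at most $\sigma(A)$, as one sees by testing it on differences of coordinate vectors. Also, $\psi(s,m)\gtrsim\sqrt{s/m}/\log s$ when $s\lesssim m$. Hence, for $\tau\lesssim N$ and $pK\lesssim nN$, (5) implies the bound of [1, Theorem 3]:
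$$
\mathcal R\gtrsim\frac{c_d^2}{C_d}\left(\bar\kappa_\tau^2\sqrt{\frac{\tau}{N\log^2\tau}}+\sqrt{\frac{pK}{nN\log^2p}}\right).
$$

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

We work on the events in (2) and Assumption 1(c). For a function $\varphi$ on $\bar J$, possibly random, write $P\varphi=\sum_jr_j\varphi_j$ and $P_N\varphi=\sum_jX_j\varphi_j$. Set
$$
a_j=\frac{H^{-1/2}A_{j\cdot}}{r_j},\quad b_j=\frac{H^{-1/2}\hat A_{j\cdot}}{r_j},\quad
e_j=\frac{\|\hat A_{j\cdot}-A_{j\cdot}\|_\infty}{r_j}\le\frac12,\quad \eta_j=e_j+\mathbf 1\{X_j=0\}.
$$
By Cauchy–Schwarz,
$$
v^\top Hv\ge\Big(\sum_{j\in\bar J}|A_{j\cdot}^\top v|\Big)^2\ge\kappa^2\|v\|_1^2 . \tag{6}
$$
Dually, $|H^{-1/2}v|\le\|v\|_\infty/\kappa$. Hence $|a_j|\le M$ and $|b_j-a_j|\le Me_j$.

We have $Paa^\top=\mathbf I_K$ and $G=(P_N-P)a$. Therefore $\mathbb E|G|^2\le K/N$ and $\mathbb E\|P_Naa^\top-\mathbf I_K\|_F^2\le P|a|^4/N\le KM^2/N$. Together with Lemma 1 below, this gives
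$$
G=O_{\mathbb P}(N^{-1/2}),\qquad P_Naa^\top=\mathbf I_K+o_{\mathbb P}(1),\qquad M(P+P_N)\eta=o_{\mathbb P}(N^{-1/2}). \tag{7}
$$

**Step 1: expansion of the score.** Let $s=(M\sqrt N)^{-1/2}$, so that $Ms\to0$ and $\sqrt Ns\to\infty$. For $\beta\in\Delta_K$, put $h=H^{1/2}(\beta-\alpha)$ and suppose $|h|\le s$. Then
$$
\hat A_{j\cdot}^\top\beta/r_j=1+t_j+\theta_j,\qquad t_j=a_j^\top h,\qquad |\theta_j|\le e_j .
$$
Eventually $|t_j|\le\frac14$, so this ratio is at least $\frac14$. Define the normalized score $g_j=b_j/(1+t_j+\theta_j)$ for $j\in I$, and $g_j=0$ otherwise. On $I$,
$$
g-a(1-t)=\frac{(b-a)+at^2-a(1-t)\theta}{1+t+\theta},
$$
while off $I$ we have $\eta\ge1$. In either case
$$
|g-a(1-t)|\le9M(\eta+t^2). \tag{8}
$$
Average this under $\nu=P$ or $\nu=P_N$. Since $\nu t^2=h^\top(\nu aa^\top)h$ and $Ms\to0$, (7) gives, uniformly over such $\beta$,
$$
\nu g=\nu a-h+o_{\mathbb P}(|h|+N^{-1/2}). \tag{9}
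$$

**Step 2: the rate of $\hat\alpha$.** Let $\beta$ be the point of the segment $[\alpha,\hat\alpha]$ with $|h|=s\wedge|H^{1/2}(\hat\alpha-\alpha)|$. The concave function $\ell$ is nondecreasing along this segment, so
$$
h^\top P_Ng=(\beta-\alpha)^\top\nabla\ell(\beta)\ge0 .
$$
Also $h^\top Pa=\sum_{j\in\bar J}(A\beta)_j-1\le0$. Thus (9) yields
$$
|h|^2\le h^\top G+|h|\,o_{\mathbb P}(|h|+N^{-1/2}),
$$
and $|h|=O_{\mathbb P}(N^{-1/2})$. With probability tending to one, $|h|<s$ and hence $\beta=\hat\alpha$. From now on $g$, $h$ and $t$ are evaluated at $\hat\alpha$. In particular, $\hat r_j\ge r_j/4$ on $\bar J$, so $I\subseteq\hat J$.

**Step 3: the corrected estimator.** By (8), both $|g-a|$ and $|b-a|$ are at most $9M(\eta+|t|)$. Since $\eta\le\frac32$, their squared $L^2(P)$ norms are $O(M^2P\eta+M^2|h|^2)=o_{\mathbb P}(1)$. Cauchy–Schwarz gives
$$
H^{-1/2}\hat V_IH^{-1/2}=Pgb^\top=\mathbf I_K+o_{\mathbb P}(1). \tag{10}
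$$
Put $v=\tilde\alpha_I-\alpha$. Subtracting $\hat V_I\alpha$ from the first equation in (1) gives
$$
(Pgb^\top)H^{1/2}v=(P_N-P)g+\sum_{j\in I}(r_j-\hat A_{j\cdot}^\top\alpha)g_j .
$$
The first term on the right is $G+o_{\mathbb P}(N^{-1/2})$ by (9). As $|g|\le6M$, the second has norm at most $6MP\eta=o_{\mathbb P}(N^{-1/2})$. This proves (3).

**Step 4: normalization.** Let $w=H^{1/2}\alpha$. Since $a_j^\top w=1$, we have $Pa=(Paa^\top)w=w$ and $|w|=1$. The covariance of $\sqrt NG$ is therefore the projection $F=\mathbf I_K-ww^\top$, and $\Sigma=H^{-1/2}FH^{-1/2}$ has rank $K-1$.

The matrix $B=U^\top(\Sigma^+)^{1/2}H^{-1/2}F$ satisfies $BB^\top=\operatorname{diag}(\mathbf I_{K-1},0)$, and
$$
U^\top(\Sigma^+)^{1/2}v=BH^{1/2}v+(\alpha^\top Hv)\,U^\top(\Sigma^+)^{1/2}\alpha .
$$
The vector $\sqrt NBG$ has covariance $BB^\top$ and is a sum of independent centered terms bounded by $2M/\sqrt N\to0$. By Lindeberg's theorem and (3), $\sqrt NBH^{1/2}v$ has the limit in (4).

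For the last term, eigenvalue interlacing gives $|(\Sigma^+)^{1/2}\alpha|^2\le\operatorname{tr}H\le K\rho\le KM^2$. By (3), $M|H^{1/2}v|\le1$ with probability tending to one. On that event $\|\tilde\alpha_I\|_1\le2$ by (6), and $|A_{j\cdot}^\top\tilde\alpha_I|\le2r_j$ on $\bar J$. The second equation in (1) then gives
$$
|\alpha^\top Hv|=\Big|\sum_{j\in\bar J}A_{j\cdot}^\top\tilde\alpha_I-\sum_{j\in I}\hat A_{j\cdot}^\top\tilde\alpha_I\Big|\le2P\eta .
$$
So the last term is $o_{\mathbb P}(N^{-1/2})$ by (7). ∎

**Lemma 1.** *Under Assumption 1, $M(P+P_N)\eta=o_{\mathbb P}(N^{-1/2})$.*

*Proof.* Since $X_j\le2r_j+(X_j-2r_j)_+$ and $e_j\le\frac12$,
$$
(P+P_N)\eta\le3K\|\hat A-A\|_{1,\infty}+\sum_{j\in\bar J}\big[(X_j-2r_j)_++r_j\mathbf 1\{X_j=0\}\big].
$$
Put $\lambda=Nr_j$. The inequality $x_+\le e^x$ and the binomial moment generating function give
$$
\mathbb E(NX_j-2\lambda)_+\le e^{(e-3)\lambda}\le e^{-\lambda/5}.
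$$
Also $\lambda\,\mathbb P(X_j=0)\le\lambda e^{-\lambda}\le e^{-\lambda/5}$. By (b), $e^{-\lambda/5}\le1/p$ for all but a bounded number of $j\in\bar J$. The sum thus has expectation $O(1/N)$, and (a) and (c) finish the proof. ∎

### A.2 Proof of Theorem 2

Let $Z_N=\sqrt N(\tilde\alpha^{(1)}-\tilde\alpha^{(2)}-u)$. For each document, $H^{-1}=\Sigma+\alpha\alpha^\top$ is bounded. By (3), $Z_N$ equals, up to $o_{\mathbb P}(1)$, a sum of independent, centered, uniformly $o(1)$ terms with total covariance $\Sigma^{(1)}+\Sigma^{(2)}$. Hence $Z_N\xrightarrow{d}Z$.

Next, put
$$
D=\max_{k,l}|d(\hat A_k,\hat A_l)-d(A_k,A_l)|\le C_d\|\hat A-A\|_{1,\infty}=o_{\mathbb P}(N^{-1/2}).
$$
For $f\in\mathcal F$, let $f^*_k=\min_l\{f_l+d(\hat A_k,\hat A_l)\}\in[f_k-D,f_k]$. By the triangle inequality, $(f^*_k-f^*_1)_k$ belongs to $\hat{\mathcal F}$, and it is within $D$ of $f$ in sup norm. The same holds with the two polytopes interchanged. Consequently
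$$
\sqrt N(\tilde W-W)=\max_{f\in\mathcal F}\big\{f^\top Z_N-\sqrt N(W-f^\top u)\big\}+o_{\mathbb P}(1).
$$
The maximum is attained at a vertex, and $\|f\|_\infty\le C_d$ on $\mathcal F$. With probability tending to one, $2C_d\|Z_N\|_1<\sqrt N\gamma$. The maximizing vertex then lies in $\mathcal F'$, and the maximum equals $\max_{f\in\mathcal F'}f^\top Z_N$. This is a Lipschitz function of $Z_N$, uniformly in $n$ and $N$, which proves both assertions. ∎

### A.3 Proof of Corollary 1

Step 2, (10) and the boundedness of $H^{-1}$ give $\hat u-u=O_{\mathbb P}(N^{-1/2})$ and $\hat Q\to Q$ in probability. The matrix $\hat Q$ is positive semidefinite because $\hat\alpha^\top\hat V_I\hat\alpha\le1$.

If $f\in\mathcal F$ and $\hat f\in\hat{\mathcal F}$ are within $D$ of each other, then $\hat f^\top\hat u-f^\top u=O_{\mathbb P}(N^{-1/2})=o_{\mathbb P}(\delta)$, uniformly over such pairs. So, with probability tending to one, every point of $\mathcal F'$ is within $D$ of $\hat{\mathcal F}'_\delta$.

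Conversely, with probability tending to one, every point of $\hat{\mathcal F}'_\delta$ is within $D$ of some $f\in\mathcal F$ with $W-f^\top u\le2\delta$. As a convex combination of vertices, such an $f$ puts weight at most $2\delta/\gamma$ outside $\mathcal F'$. It is therefore within $4C_d\delta/\gamma$ of $\mathcal F'$.

The Hausdorff distance between $\hat{\mathcal F}'_\delta$ and $\mathcal F'$ is thus $o_{\mathbb P}(1)$. To conclude, couple $\hat Z=\hat Q^{1/2}\zeta$ and $Z=Q^{1/2}\zeta$ through one standard Gaussian vector $\zeta$. ∎

### A.4 Proof of Proposition 1

Here $H^{-1}=\begin{pmatrix}2&-2\\-2&4\end{pmatrix}$ and Assumption 1 holds. Step 2, applied with $I=J$, shows that $\hat r\to(\frac12,\frac12,0)$ in probability. Positivity of $\hat A$ gives $\hat J=\{1,2,3\}$.

With probability tending to one, $\hat A$ has rank two. By (1), $\tilde\alpha=\tilde\alpha_{\hat J}$ then has coordinate sum one and minimizes $\sum_j(X_j-\hat A_{j\cdot}^\top\beta)^2/\hat r_j$ over $\beta\in\mathbb R^2$. Comparing with $\beta=\alpha$ and using $X_3=0$, we get
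$$
\big(\hat A_{31}+(\hat A_{32}-\hat A_{31})\tilde\alpha_2\big)^2\le\hat r_3\,O_{\mathbb P}(1/N)+\hat A_{31}^2=o_{\mathbb P}(1/N).
$$
Since $\hat A_{32}\to\frac12$ in probability, $\tilde\alpha_2=o_{\mathbb P}(N^{-1/2})$. ∎

## Appendix B. Proofs for Section 4

### B.1 A lower bound for paired distributions

For integers $k,m\ge1$, let $L$ be the least even integer with $2^L\ge2k$, and let
$$
\varepsilon=\frac12\wedge\sqrt{\frac{kL}{11m}},\qquad\text{so that}\quad \frac\varepsilon L\asymp\psi(2k,m).
$$
For $x\in[-1,1]^k$, define a distribution on $[k]\times\{\pm1\}$ by $\pi_x(j,s)=(1+s\varepsilon x_j)/(2k)$.

**Proposition 2.** *Let $0<c_*\le C_*$ and $b\ge0$. Let $\phi$ satisfy $c_*\|x\|_1/k\le\phi(x)\le C_*(\|x\|_1/k+b)$. Any estimator of $\phi(x)$ from $m$ independent draws of $\pi_x$, possibly randomized, has maximal expected absolute error*
$$
R\ge\frac{c_*^2}{288\,C_*L}-C_*b .
$$

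*Proof.* Take $\mu_0,\mu_1$ from Lemma 2 below with $a=c_*/(24C_*L)$, and put $w=2La^2\le1$. For $l\ge2$,
$$
\int|y|^l\,d\mu_i\le\int y^2\,d\mu_i=\int y^2\,d\mu_0\le w .
$$
So the moments agree up to order $L$ and differ by at most $2w$ thereafter.

Let $\mathbb P_i$ be the law of the sample under the prior $\mu_i^{\otimes k}$. Condition on the labels $j$, whose law does not depend on $x$. Signs with different labels are then independent. The $m_j$ signs with label $j$ have density
$$
\sum_{S\subseteq[m_j]}\varepsilon^{|S|}\Big(\int y^{|S|}\,d\mu_i\Big)\prod_{t\in S}s_t
$$
with respect to uniform signs. These monomials are orthonormal, so Cauchy–Schwarz gives
$$
\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le kw\Big(\sum_{l>L}\mathbb E\binom{m_1}{l}\varepsilon^{2l}\Big)^{1/2}\le kw\,2^{-L}\le w .
$$
Here we used $\mathbb E\binom{m_1}{l}\varepsilon^{2l}=\binom ml(\varepsilon^2/k)^l\le(em\varepsilon^2/(kl))^l\le4^{-l}$ for $l>L$.

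Clip the estimator to $[0,C_*(1+b)]$. Its means under $\mathbb P_0$ and $\mathbb P_1$ differ by at most $C_*(1+b)w$, and each is within $R$ of the corresponding prior mean of $\phi$. Hence
$$
2R\ge\frac{c_*a}3-C_*(w+b)-C_*(1+b)w\ge\frac{c_*a}6-2C_*b .\qquad∎
$$

**Lemma 2.** *Let $L\ge2$ be even and $0<a\le1/L$. There are finitely supported probability measures $\mu_0,\mu_1$ on $[-1,1]$, with equal moments up to order $L$, such that $\int|y|\,d\mu_0\le2La^2$ and $\int|y|\,d\mu_1\ge a/3$.*

*Proof.* The polynomial $\chi(y)=\cos(L\arcsin y)$ is, up to sign, the Chebyshev polynomial of degree $L$. Its zeros $z$ satisfy $|\chi'(z)|\ge L$ and $\sum_zz^{-2}=-(\log\chi)''(0)=L^2$. By symmetry, $z^2\ge2/L^2\ge2a^2$.

Give each root $y$ of $\omega(y)=y(y^2-a^2)\chi(y)$ the weight $\lambda_y=a^2/\omega'(y)$. The top coefficient in Lagrange's interpolation formula shows that $\sum_y\lambda_yy^l=0$ for $0\le l\le L$. Moreover,
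$$
\lambda_0=-1,\qquad\lambda_{\pm a}=\frac1{2\chi(a)}\ge\frac12,\qquad\sum_z|z\lambda_z|\le\sum_z\frac{2a^2}{Lz^2}=2La^2 .
$$
In particular $\sum_z|\lambda_z|\le2$. The negative and positive parts of $\lambda$ therefore have a common mass in $[1,3]$. Normalize them to obtain $\mu_0$ and $\mu_1$, respectively. ∎

### B.2 Proof of Theorem 3

**Known topics.** Fix $A\in\Theta_A$, and take $k=\lfloor\tau/2\rfloor$ and $m=N$. Identify the first $2k$ topics, in consecutive pairs, with $[k]\times\{\pm1\}$. Set $\alpha^{(1)}=\pi_0$ and $\alpha^{(2)}=\pi_x$. For $i\ge3$, let $\alpha^{(i)}$ be the coordinate vector $\mathbf e_{i\wedge K}$. Then $T$ has rank $K$ if $x_1\ne0$. Risks are continuous in $x$, so we may also allow $x_1=0$.

The corpus can be simulated from $N$ draws of $\pi_x$. Let $d_-$ and $d_+$ be the smallest and largest distances between distinct topics among these $2k$. Then $W$ lies between $d_-$ and $d_+$ times $\mathrm{TV}(\pi_0,\pi_x)=\varepsilon\|x\|_1/(2k)$. Proposition 2 gives
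$$
\mathcal R\gtrsim(d_-^2/d_+)\,\psi(\tau,N).
$$
Since $d_-\ge c_d\sigma(A)$ and $d_+\le C_d$, this is the first term of (5). Taking $k=1$ instead gives
$$
\mathcal R\gtrsim d(A_1,A_2)/\sqrt N\qquad\text{for every }A\in\Theta_A. \tag{11}
$$

**Known weights.** Now let $q=p-K+1\asymp p$ and $k=\lfloor(p-K)/2\rfloor$. Give each topic mass $1/q$ on its own anchor and on each of $p-K$ shared words. Index $2k$ of the shared words by $(j,s)$, and change their masses in topic 2 to $(1+sx_j/2)/q$. The resulting matrix lies in $\Theta_A$, and
$$
\|A_1-A_2\|_1=(2+\|x\|_1)/q .
$$

Suppose first that $k\ge1$ and $k\ge1152L(C_d/c_d)^2$. Take $m=N\lceil n/K\rceil$. Split the documents evenly into $K$ groups, with documents 1 and 2 in groups 1 and 2. Give group $l\ne2$ the weights $\mathbf e_l$, and group 2 the weights $(1-2\varepsilon)\mathbf e_1+2\varepsilon\mathbf e_2$. Then $T$ has rank $K$ and $W=2\varepsilon\,d(A_1,A_2)$. Placing $\varepsilon$ in the weights scales down the contribution of the anchors together with the perturbation.

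Only group 2 depends on $x$. There, word $(j,s)$ has probability $(2k/q)\pi_x(j,s)$, and the other probabilities are free of $x$. So the corpus can be simulated from $m$ draws of $\pi_x$. Apply Proposition 2 with $(c_*,C_*)=(\varepsilon k/q)(c_d,C_d)$ and $b=2/k$. Since $k/q\ge\frac14$,
$$
\mathcal R\ge\frac{\varepsilon k}{q}\Big(\frac{c_d^2}{288\,C_dL}-\frac{2C_d}{k}\Big)\gtrsim\frac{c_d^2}{C_d}\,\psi(p,nN/K).
$$

In the remaining case, $p\lesssim(C_d/c_d)^2\log p$. Choose $x=(1,\dots,1)$, so that $\|A_1-A_2\|_1\ge\frac12$. By (11) and $K\le n$,
$$
\mathcal R\gtrsim\frac{c_d}{\sqrt N}\gtrsim\frac{c_d^2}{C_d}\sqrt{\frac{p}{N\log p}}\ge\frac{c_d^2}{C_d}\,\psi(p,nN/K).
$$
Averaging the bounds for the two terms proves (5). ∎
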